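# Exact Fuel-Optimal Trajectories for Long, Shallow Diverts under a Speed Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the least propellant needed for a long, shallow divert when a lander's speed is limited to $V$. The planet is flat and non-rotating with gravity $g$, and the time of flight is free.

First, for an ideal engine (no throttle or pointing limits, impulses allowed), the three-dimensional problem is solved exactly for every initial velocity below the limit and every sufficiently long and shallow displacement. The optimal thrust points along the mirror image of the velocity in a fixed axis, and the cost is obtained from the nuclear norm of a $3\times3$ matrix. In this range, the minimum-time trajectory is never fuel-optimal.

Second, between hover points a distance $D$ apart, the ideal engine needs a characteristic velocity of at most $V+gD/V$. Equality holds exactly when the slope is below $30^\circ$ and $D$ reaches an explicit threshold. For steeper slopes, the constant that replaces $V$ as $D\to\infty$ is found.

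Finally, the maximum divert from hover in a shallow direction is found with finite thrust, mass depletion and a vertical pointing cone. This requires a thrust margin, enough propellant, and an engine that can throttle to zero (or, for a horizontal direction, to half the dry weight).

## 1 Introduction

Powered Descent Guidance (PDG) must bring a lander to rest at a site that may be kilometers away, using as little propellant as possible. Lossless convexification made it practical to compute such trajectories onboard [2–4, 6]. On long diverts, a bound on the vehicle's speed can shape most of the flight. Harris and Açıkmeşe [5] treated an active speed bound. Dueri, Açıkmeşe, Scharf and Harris [1] added a simultaneously active pointing constraint, and reported a test rocket that spent over three quarters of its descent at the limit.

These works obtain the trajectory numerically. In describing a timing experiment, [1, Section 6.3.1] observes that a speed-limited divert is nearly straight: the vehicle accelerates, cruises with thrust equal to weight, and brakes. For that discretized instance, the minimum-time solution was found empirically to be the minimum-fuel solution, and this was attributed to the active speed bound. This suggests the question studied here. *What does a speed-limited divert cost, and is the fastest one really the cheapest?*

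Existing analytical results do not cover this case. Without a speed bound, the steering law and throttle structure are classical [7–9]. Leparoux, Hérissé and Jean [10] established the throttle structure under glide slope and pointing constraints. Recent analytical solutions handle position constraints with a quadratic cost [11, 12]. For level flight between hover points, the standard benchmarks are the ballistic hop, which costs $2\sqrt{gD}$ but violates the limit when $D>V^2/g$, and the propulsive glide, which costs $2V+gD/V$ [13]. Table 1 summarizes this work.

| Year | Result |
|---|---|
| 1963–2010 | Optimal steering and throttle laws without a speed bound [7–9] |
| 2014, 2017 | Convex formulations with an active speed bound, solved numerically [5, 1] |
| 2022 | Throttle structure with glide slope and pointing constraints, no speed bound [10] |
| 2026 | Analytical solutions with quadratic cost and position constraints [11, 12] |
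| This paper | Exact global optima for long, shallow diverts with an active speed bound |

*Table 1: Earlier results on optimal powered descent.*

This paper makes three contributions. The first is an exact three-dimensional solution for an ideal engine and long, shallow diverts (Theorem 1 and Corollary 1). Its cost is a lower bound for every real engine. The second is the sharp range of validity of the formula $V+gD/V$ for the ideal engine between hover points, with the long-range cost at every slope (Theorem 2). The third is the maximum divert from hover for a finite-thrust vehicle, under the restrictions listed in the abstract (Theorem 3).

The proofs use Lawden's primer vector [7] as a certificate, as in standard sufficiency theorems [14]. The rescaling of time in Lemma 1 is akin to the one that makes path tracking convex [15]. The forward and backward integration in Lemma 3 is borrowed from [16]. No convexification theorem is used.

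Section 2 formulates the problem, and Section 3 derives the steering law and the three-dimensional solution. Section 4 treats diverts between hover points, and Section 5 adds the engine constraints. Section 6 gives numerical values, and Section 7 concludes.

## 2 Fuel-Optimal PDG with a Speed Limit

This section states the problem and its ideal-engine relaxation. As in [1, Problem 4], planetary rotation and the glide slope constraint are omitted. The upward unit vector is $n=(0,0,1)$, the displacement is $\Delta r=r(t_f)-r(0)$, and $D=\|\Delta r\|$.

**Problem 1. Fuel-Optimal Speed-Limited PDG**

$$
\begin{aligned}
\min\quad & J=\int_0^{t_f}\frac{\|T\|}{m}\,dt=\frac1\alpha\ln\frac{m_0}{m(t_f)}\\
\text{subj. to}\quad & \dot r=v,\qquad \dot v=T/m-gn,\qquad \dot m=-\alpha\|T\|,\\
& \Delta r\text{ given},\quad v(0)=v_0,\quad v(t_f)=0,\quad m(0)=m_0,\quad m(t_f)\ge m_d,\\
& \rho_1\le\|T\|\le\rho_2,\qquad n^TT\ge\|T\|\cos\theta,\qquad \|v\|\le V .
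\end{aligned}
$$

From here on, speeds are measured in units of $V$, times in $V/g$ and lengths in $V^2/g$, so that $V=g=1$. Setting $u=T/m$ and removing the engine constraints gives the following relaxation.

**Problem 2. Speed-Limited PDG with an Ideal Engine**

$$
\begin{aligned}
\min\quad & J=\int_0^{t_f}\|u\|\,dt\\
\text{subj. to}\quad & \dot r=v,\quad \dot v=u-n,\quad \|v\|\le1,\quad \Delta r\text{ given},\quad v(0^-)=v_0,\quad v(t_f^+)=0 .
\end{aligned}
$$

Here $v$ has bounded variation and $u\,dt$ is a vector measure, so impulses are allowed. At an impulse, $v$ denotes the mean of its one-sided values. The infimum is denoted by $J^*$.

The minimum time of flight in Problem 2 is $D$. It is attained only by flying straight at unit speed, which costs $\|\Delta r/D-v_0\|+D+1$.

## 3 The Mirror Steering Law

This section introduces a class of trajectories, proves that they are globally optimal, and shows that they reach all sufficiently distant sites at shallow slopes.

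### 3.1 Preliminaries

Given a unit vector $\ell$ with $0<\ell_3<1$, choose the horizontal axes so that

$$
\ell=(S,0,C),\qquad S=\sin\frac\phi2,\qquad C=\cos\frac\phi2,\qquad \phi=\frac\pi2+\gamma ,
$$

and define

$$
R=2\ell\ell^T-I,\qquad d=Rn=(\cos\gamma,0,-\sin\gamma).
$$

The matrix $R$ is symmetric and orthogonal. It reflects vectors in the axis $\ell$, which bisects $n$ and $d$.

Write $\operatorname{sym}A=(A+A^T)/2$. The nuclear norm $\|A\|_*$ of a symmetric matrix is the sum of the absolute values of its eigenvalues. It satisfies $\operatorname{tr}(RA)\le\|A\|_*$ and $\|\operatorname{sym}(ab^T)\|_*=\|a\|\|b\|$. Let

$$
M(w)=\operatorname{sym}(n\,\Delta r^T)-\tfrac12ww^T .
$$

The dynamics imply a matrix form of the work–energy relation, and its trace against $R$:

$$
\frac{d}{dt}\Big[\tfrac12vv^T+\operatorname{sym}(nr^T)\Big]=\operatorname{sym}(uv^T),\qquad
\frac{d}{dt}\Big[\tfrac12v^TRv+d^Tr\Big]=u^TRv . \tag{1}
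$$

The following fact is also needed:

$$
\ell\text{ is an eigenvector of }\operatorname{sym}(n\delta^T)\ \Longrightarrow\ \delta\text{ is a multiple of }d. \tag{2}
$$

Indeed, if $(\delta^T\ell)n+C\delta=c\,\ell$, then multiplying by $\ell^T$ gives $c=2C\delta^T\ell$. Hence $C\delta=(\delta^T\ell)(2C\ell-n)=(\delta^T\ell)d$.

**Lemma 1.** *Let $p:[0,\bar t]\to\mathbb R^3$ be absolutely continuous, and set $Z=\int_0^{\bar t} p_3\,dt$ and $\Lambda=\int_0^{\bar t}\|\dot p+d\|\,dt$. Every trajectory with $t_f=\lambda\bar t>0$ satisfies*

$$
\int_0^{t_f}p(t/\lambda)^Tu\,dt\ \ge\ \frac{d^T\Delta r}{\lambda}+\lambda Z-\Lambda-p(0)^Tv_0 . \tag{3}
$$

*For $\lambda=1$, equality holds if and only if, almost everywhere,*

$$
\dot p+d=\nu v,\qquad \nu\ge0,\qquad \nu=0\text{ where }\|v\|<1. \tag{4}
$$

*Proof.* Substitute $u=\dot v+n$ and integrate by parts. The left side becomes

$$
-p(0)^Tv_0+\lambda Z+\frac{d^T\Delta r}{\lambda}-\frac1\lambda\int_0^{t_f}\big(\dot p(t/\lambda)+d\big)^Tv\,dt .
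$$

Both claims now follow from $\|v\|\le1$. ∎

### 3.2 Optimality of Mirror Trajectories

**Definition 1.** A *mirror trajectory* with axis $\ell$ has three phases.

1. An impulse $jRw$, with $j\ge0$, takes $v_0$ to a unit vector $w$ with $\ell^Tw>0$.
2. The vehicle flies with $\|v\|\le1$ and
$$u=\sigma Rv,$$
where $\sigma\ge0$ is integrable and vanishes when $\|v\|<1$.
3. At a unit velocity $v_f$ with $\ell^Tv_f=0$, the impulse $-v_f=Rv_f$ stops the vehicle.

With $Q=\int\sigma\,dt$, the cost is $j+Q+1$. Integrating (1) over the last two phases gives

$$
M(w)=\int\sigma\operatorname{sym}(Rvv^T)\,dt-\tfrac12v_fv_f^T .
$$

Each term commutes with $R$. The trace against $R$ is $Q+\frac12$, and the nuclear norm is at most $Q+\frac12$. Therefore

$$
M(w)\ell\parallel\ell,\qquad \operatorname{tr}\big(RM(w)\big)=\|M(w)\|_*=Q+\tfrac12 . \tag{5}
$$

**Lemma 2.** *Every mirror trajectory solves Problem 2 for its own displacement. Every other solution has the same time of flight.*

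*Proof.* Let the mirror trajectory have velocity $\bar v$ and duration $\bar t$. By (5),

$$
X:=d^T\Delta r=Q+\tfrac12(1+w^TRw)=Q+(\ell^Tw)^2>0 .
$$

Apply Lemma 1 with $p=R\bar v$, taken on the second phase. Then $\|p\|\le1$ and $\dot p+d=\sigma\bar v$. Hence $\Lambda=Q$, $Z=X$ and $p(0)^Tv_0=w^TRw-j$. Any trajectory with the same displacement satisfies

$$
J\ge\frac X\lambda+\lambda X-Q-w^TRw+j=(j+Q+1)+X\,\frac{(\lambda-1)^2}{\lambda}.\qquad∎
$$

### 3.3 Existence of Mirror Trajectories

**Definition 2.** A pair of unit vectors $(w,\ell)$ is *admissible* if

$$
0<C<\sqrt{2/3},\qquad w_3>0,\qquad \ell^Tw>1/\sqrt2,\qquad \xi_1:=Sw_1-Cw_3<C .
$$

Components are taken in the axes of Section 3.1. For such a pair, let $\beta_1=\arcsin\max\{\xi_1,0\}$ and $\kappa=\cos\beta_1\cos(\beta_1+\phi/2)$, and define

$$
Q_0(w,\ell)=\max\left\{\frac{\sin\beta_1}{\kappa},\ \ln\frac{\sqrt2S-\min\{w_1,C\}}{\sqrt2S-C}\right\}.
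$$

Admissibility gives $\kappa>0$ and $\sqrt2S>C$. The admissible pairs form an open set on which $Q_0$ is continuous.

**Lemma 3.** *If $(w,\ell)$ is admissible and $Q>Q_0(w,\ell)$, then phases 2 and 3 of Definition 1 can be flown from $w$ with $\int\sigma\,dt=Q$. The vehicle first climbs and later descends, with at most one coast.*

*Proof.* Use $q=\int\sigma\,dt\in[0,Q]$ as the independent variable, with primes for its derivatives. Write $v=(x,y,z)$ and $\xi=\ell^Tv$. On the unit sphere, the horizontal components of the mirror law are

$$
y=w_2e^{-q},\qquad x'=2S\xi-x=x\sin\gamma+z\cos\gamma,\qquad z=\pm\sqrt{\bar x^2-x^2}, \tag{6}
$$

where $\bar x=\sqrt{1-y^2}>0$. Define time by $t'=(Rv)_3-z'$, so that $v'=Rv-t'n$. Since $v^Tv'=0$,

$$
t'=\frac{2\xi^2-1}{z},\qquad \xi'=\xi-Ct' . \tag{7}
$$

*Step 1: two arcs.* Integrate (6) forward from $w$ with $z>0$. Stop at $q_+$, when $z=0$ or $q=Q$, and call this solution $x^+$. Integrate backward from $v(Q)=(C\bar x,y,-S\bar x)$, where $\xi=0$, with $z<0$. Stop at $q_-$, when $z=0$ or $q=0$, and call this solution $x^-$.

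By (7), $\xi'>0$ whenever $\xi=1/\sqrt2$, and $\xi'<0$ whenever $\xi=0$ and $z<0$. Thus, while $z\ne0$, the upper arc has $\xi>1/\sqrt2$ and the lower arc has $0\le\xi<1/\sqrt2$. So $t'>0$ on both arcs. Their durations are finite by the definition of $t'$, and they obey the mirror law with $\sigma=1/t'$. If either arc reaches $z=0$, then $x=\bar x$ there, because $\xi\ge0$.

*Step 2: the case $q_+<q_-$.* Both arcs then end at $z=0$. At such a point, (6) gives

$$
(z^2)'=2\omega(q),\qquad \omega=y^2(1+\sin\gamma)-\sin\gamma .
$$

Hence $\omega(q_+)\le0\le\omega(q_-)$. But $\omega$ is strictly decreasing unless $w_2=0$. So $w_2=0$ and $\gamma=0$, and both arcs end at $v=d$. Join them by level flight with $u=n=Rd$ for a time $q_--q_+$.

*Step 3: the case $q_-\le q_+$.* First, $x^+(q_+)\ge x^-(q_+)$. This is clear if the upper arc reaches $z=0$. Otherwise $q_+=Q$, and $x'\ge\sqrt2S-x$ gives

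$$
x^+(Q)\ge\sqrt2S-\big(\sqrt2S-\min\{w_1,C\}\big)e^{-Q}\ge C\ge x^-(Q).
$$

Second, $x^+(q_-)\le x^-(q_-)$. This is clear if the lower arc reaches $z=0$. Otherwise $q_-=0$; suppose that $x^-(0)<w_1$. On the lower arc $x\ge0$, and $Sx-C\sqrt{\bar x^2-x^2}$ increases with $x\ge0$. So that arc starts with $0\le\xi<\xi_1$.

Whenever $\xi=\sin\beta$ with $0\le\beta\le\beta_1$, a unit vector with $z<0$ has $|z|\le S\cos\beta-C\sin\beta$. By (7),

$$
|z|\,\xi'=|z|\sin\beta-C\cos2\beta\le-\cos\beta\cos(\beta+\phi/2)\le-\kappa .
$$

Thus $\xi'\le-\kappa$ along the whole lower arc, and $\xi(Q)<\xi_1-\kappa Q<0$. This contradicts $\xi(Q)=0$.

It follows that $x^+=x^-$ at some $q\in[q_-,q_+]$. There, a coast of duration $2z$ takes $(x,y,z)$ on the upper arc to $(x,y,-z)$ on the lower arc, without leaving the unit ball. ∎

### 3.4 The Optimal Cost

**Theorem 1.** *Given $v_0$ and $\Delta r$, suppose that an admissible pair $(w,\ell)$ and a number $j\ge0$ solve the algebraic system*

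$$
w=v_0+jRw,\qquad M(w)\ell\parallel\ell, \tag{8}
$$

*and that $Q:=\operatorname{tr}(RM(w))-\frac12>Q_0(w,\ell)$. Then a mirror trajectory solves Problem 2, and*

$$
J^*=j+\frac12+\Big\|\operatorname{sym}(n\,\Delta r^T)-\tfrac12ww^T\Big\|_* . \tag{9}
$$

*The minimum-time trajectory costs strictly more.*

*Proof.* Lemma 3 gives a mirror trajectory with these $w$, $j$ and $Q$. Let its displacement be $\Delta r-\delta$. Comparing (5) for this trajectory with the hypotheses shows that $\ell$ is an eigenvector of $\operatorname{sym}(n\delta^T)$ and that $d^T\delta=0$. By (2), $\delta=0$. Lemma 2 and (5) now give (9).

The trajectory both climbs and descends, so its duration exceeds $D$. By Lemma 2, a trajectory of duration $D$ cannot be optimal. ∎

**Corollary 1.** *For every $v_0$ with $\|v_0\|<1$, there are $\gamma_1>0$ and $D_1$ such that Theorem 1 applies whenever $D\ge D_1$ and $|\Delta r_3|\le D\sin\gamma_1$. In particular, from every initial state below the speed limit, (9) holds for all sufficiently distant sites on the ground.*

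*Proof.* Given $\ell$, write $v_0=\xi_0\ell+v_\perp$ with $v_\perp\perp\ell$. Consider

$$
f(\beta)=\|v_\perp\|+\xi_0\tan\beta-2\sin\beta,\qquad 0\le\beta\le\pi/4 .
$$

This function is strictly decreasing if $\xi_0\le0$ and convex otherwise, and $f(0)\ge0>f(\pi/4)$. It therefore has exactly one zero $\beta$, which is less than $\pi/4$ and depends continuously on $\ell$. Set

$$
j=1-\frac{\xi_0}{\cos\beta},\qquad w(\ell)=\ell\cos\beta+\frac{v_\perp}{1+j}.
$$

Then $\|w\|=1$ and $w-jRw=v_0$. Also $j>0$, since $1-2j\cos2\beta+j^2=\|v_0\|^2<1$.

If $\ell_3=1/\sqrt2$, then $\beta<\pi/4$ gives $w_3>0$, and $\xi_1=(w_1-w_3)/\sqrt2<C$. So $(w(\ell),\ell)$ is admissible. By compactness, it is admissible with bounded $Q_0$ on some band $|\ell_3-1/\sqrt2|\le2\epsilon$, where $\epsilon>0$ is small.

Let $\ell^\circ$ be the unit bisector of $n$ and $\Delta r$. For small $\gamma_1$, the closed spherical cap of radius $\epsilon$ about $\ell^\circ$ lies in this band. The vector $\ell^\circ$ is the top eigenvector of $\operatorname{sym}(n\Delta r^T)$, with spectral gap at least $D(1-\sin\gamma_1)/2$. For large $D$, the top eigenvector of $M(w)$, suitably signed, is therefore continuous in the unit vector $w$ and within $O(1/D)$ of $\ell^\circ$.

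Sending $\ell$ to this eigenvector of $M(w(\ell))$ maps the cap continuously into itself. Brouwer's theorem gives a fixed point, which solves (8). Finally, $Q\ge d^T\Delta r-1$, which exceeds the bound on $Q_0$ for large $D$. ∎

These trajectories never pass below the lower of their two endpoints, so a flat ground constraint would not affect them.

## 4 Diverts between Hover Points

This section takes $v_0=0$ in Problem 2. The cost then has a simple form, and its range of validity can be found exactly.

### 4.1 Planar Flight at the Speed Limit

Write $\langle\psi\rangle=(\sin\psi,0,\cos\psi)$, so that $d=\langle\phi\rangle$ and $R\langle\psi\rangle=\langle\phi-\psi\rangle$. Substitution shows that $v=\langle\psi\rangle$ and $u=\sigma\langle\eta\rangle$ satisfy the dynamics when

$$
\sigma=\frac{\cos\psi}{\cos(\psi-\eta)},\qquad \dot\psi=\frac{\sin\eta}{\cos(\psi-\eta)} . \tag{10}
$$

Suppose that a planar vector $p$ satisfies $p_3=d^Tv$ and $\dot p^T\langle\eta\rangle=0$ along such an arc. Then $(\dot p+d)^T\dot v=\dot p^Tu-\dot p_3+d^T\dot v=0$. If $\dot v\ne0$, it follows that

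$$
\dot p+d=\nu v,\qquad \nu=\frac{\cos(\phi-\eta)}{\cos(\psi-\eta)} . \tag{11}
$$

**Remark 1.** In the plane, the mirror law is $\psi+\eta=\phi$. The ballistic parabola through the current state has its focus at $F=r+\big(v_1v_3,\,0,\,\tfrac12(v_3^2-v_1^2)\big)$, and $\dot F=\|u\|\|v\|\langle\psi+\eta\rangle$. The law therefore moves the focus along a straight line. This extends the classical rule that a minimum-energy shot is launched along the bisector and has its focus on the chord.

### 4.2 The Cost of a Divert

**Theorem 2.** *Consider Problem 2 with $v_0=0$ and $D>0$. Let $\gamma\in[0,\pi/2]$ be the angle between $\Delta r$ and the horizontal.*

*(a) One has $J^*\le1+D$, that is, $J^*\le V+gD/V$ in physical units. Equality holds if and only if $\gamma<\pi/6$ and*

$$
D\ge D_0(\gamma):=1+\gamma\cos\gamma+\sin\gamma\,\ln\frac{\sin(\pi/4-\gamma/2)}{\sin(\pi/4-3\gamma/2)} .
$$

*(b) As $D\to\infty$ with $\gamma$ fixed, $J^*-D\to B(\gamma):=\frac12(1+s)+\chi_1\cos\gamma$, where*

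$$
(s,\chi_1)=
\begin{cases}
(1,\ 0), & 0\le\gamma\le\pi/6,\\
\big(2\cos(\gamma+\pi/6),\ \gamma-\pi/6\big), & \pi/6\le\gamma\le\pi/3,\\
(0,\ \pi/2-\gamma), & \pi/3\le\gamma\le\pi/2 .
\end{cases}
$$

*Proof of (a).* Time reversal exchanges ascent and descent, so take $\Delta r=Dd$. If $\gamma=\pi/2$, fall freely, hold unit speed once it is reached, and stop with an impulse. This costs at most $D+\frac12$. Now let $\gamma<\pi/2$.

Consider trajectories that start with an impulse $s_1\ell$, follow phase 2 of Definition 1, and stop from a velocity $v_f\perp\ell$ of norm $s_2$. By (1), $M(0)$ commutes with $R$. By (2), the displacement is parallel to $d$, and

$$
D=\tfrac12s_1^2+Q+\tfrac12s_2^2,\qquad J=1+D-\tfrac12(1-s_1)^2-\tfrac12(1-s_2)^2 . \tag{12}
$$

On the lower half of the unit circle, put $\psi=\phi+\chi$ and $\eta=-\chi$. For $0<\chi\le\chi_f:=\pi/4-\gamma/2$, equation (10) gives $\sigma>0$ and

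$$
\dot\chi=\frac{\sin\chi}{\sin(\gamma+2\chi)}>0 . \tag{13}
$$

This *braking arc* ends at $\chi_f$, where $v\perp\ell$. Since $\sigma\,dt=\sin(\chi+\gamma)\,d\chi/\sin\chi$, flying it from $\chi$ costs

$$
(\chi_f-\chi)\cos\gamma+\sin\gamma\,\ln\frac{\sin\chi_f}{\sin\chi}. \tag{14}
$$

*Case 1: $s_1=1$ and $\gamma<\pi/6$.* Follow (10) with $\eta=\phi-\psi$ from $\psi=\phi/2$ to any $\psi_c\in[\phi/2,\pi/2-\gamma)$. Both $\sigma$ and $\dot\psi$ are positive. Coast to $\langle\pi-\psi_c\rangle$ and fly the braking arc. This is a mirror trajectory, so Lemma 2 and (12) give $J^*=1+D$.

At $\psi_c=\phi/2$, the braking arc starts at $\chi=\pi/4-3\gamma/2$, so $D=D_0(\gamma)$. If $\gamma>0$, then (14) diverges as $\psi_c\to\pi/2-\gamma$. If $\gamma=0$, allow $\psi_c=\pi/2$ and insert level flight of any length. In both cases every $D\ge D_0(\gamma)$ occurs.

*Case 2: $0<s_1<\min\{1,2C\}$.* Coast immediately after the first impulse. If $s_1S\le C$, stop when $v\perp\ell$, at speed $s_2=s_1S/C\le1$. Otherwise, the coast meets the unit circle with $\sin\psi=s_1S\in(C,\sin\phi)$. This point lies on the braking arc, which is then flown.

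By (12), $J<1+D$. The distance $D$ is continuous in $s_1$ and tends to zero with $s_1$. If $\gamma<\pi/6$, it tends to $D_0(\gamma)$ as $s_1\to1$. If $\gamma\ge\pi/6$, it tends to infinity as $s_1\to2C\le1$. This covers all remaining distances.

*Proof of (b).* By (a), assume $\gamma\ge\pi/6$. Call $\int(\|u\|-u^TRv)\,dt$ the *loss* of an arc. Two infinite legs are constructed, each with a primer $p$ satisfying $\|p\|\le1$, $p^Tu=\|u\|$ and (4).

The *arrival leg* is the braking arc continued back to $t=-\infty$, followed by the final impulse. Its primer is $p=Rv$. Its loss is $\frac12$, all from the impulse.

The *departure leg* starts with the impulse $s\langle\gamma+\pi/6\rangle$ and coasts for unit time. This brings the velocity to $\langle\phi+\chi_1\rangle$. On the coast, take $p=\langle\chi_1\rangle+(1-t)d$. Then $p(0)=\langle\gamma+\pi/6\rangle$ if $\gamma\le\pi/3$, and $\|p(0)\|=2\cos\gamma\le1$ otherwise. By convexity, $p$ and $v$ stay in the unit ball.

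After the coast, take $\psi=\phi+\chi$, $\eta=\chi$ and $p=\langle\chi\rangle$. Equations (10) and (11) give

$$
\dot\chi=-\frac{\sin\chi}{\sin\gamma},\qquad \sigma=\frac{\sin(\gamma+\chi)}{\sin\gamma}>0,\qquad \nu=\frac{\sin(\gamma-\chi)}{\sin\gamma}\ge0 .
$$

If $\chi_1=0$ or $\chi_f=0$, the corresponding arc is steady flight with $v=d$ and $p=n$. The loss of the departure leg is

$$
s-\tfrac12s^2\cos\chi_1+\int_0^{\chi_1}2\sin\chi\,\sin(\chi+\gamma)\,d\chi
=s-\tfrac12s^2\cos\chi_1-\sin\chi_1\cos(\chi_1+\gamma)+\chi_1\cos\gamma .
$$

Inserting $(s,\chi_1)$ gives $s/2+\chi_1\cos\gamma$. The two losses thus sum to $B(\gamma)$.

On both legs, $(v,p)\to(d,n)$ exponentially at the infinite end. Truncate each leg to duration $\tau$. By (1), and by the integration by parts in Lemma 1, the totals over the two truncated legs satisfy

$$
J-d^T\Delta r\to B(\gamma),\qquad Z-\Lambda\to B(\gamma)\qquad(\tau\to\infty), \tag{15}
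$$

because the boundary terms $\frac12v^TRv$ and $p^Tv$ at the two cut ends cancel in the limit.

For the upper bound, join the truncated legs by straight flight at unit speed along the remaining displacement, with an impulse at each junction. Let $D\to\infty$ and then $\tau\to\infty$. The two impulses tend to zero, and (15) gives $\limsup(J^*-D)\le B(\gamma)$.

For the lower bound, take any trajectory and set $\tau=t_f/3\ge D/3$. Use the two primers on the first and last thirds of the flight, and interpolate linearly between them. The middle third contributes $O(\tau e^{-c\tau})$ to $Z-\Lambda$, for some $c>0$. Lemma 1 with $\lambda=1$ gives $J\ge D+B(\gamma)-o(1)$, uniformly over trajectories. ∎

## 5 Maximum-Divert PDG with Finite Thrust and Pointing Constraints

This section restores the upper thrust bound, the pointing cone and the exact mass dynamics. The available characteristic velocity is $J_{\max}=\alpha^{-1}\ln(m_0/m_d)$, and the initial thrust-to-weight ratio is $a_0=\rho_2/m_0$.

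**Problem 3. Maximum Divert from Hover**

Maximize $d^T\Delta r$, where $d=(\cos\gamma,0,-\sin\gamma)$, subject to the constraints of Problem 1 with $v_0=0$ and $\Delta r$ free.

Assume throughout that

$$
0\le2\gamma<\theta<\pi/2,\qquad a_0\cos(\theta+\gamma)>\cos\gamma . \tag{16}
$$

Then $a_0\cos\theta>1$, and $a_0\langle\theta\rangle-n$ makes an angle $\psi_a<\pi/2-\gamma$ with the vertical.

### 5.1 Construction of the Candidates

Let $N(p)$ be the maximum of $p^Te$ over unit vectors $e$ in the pointing cone. For $p=\|p\|\langle\eta\rangle\ne0$ with $0\le\eta<\pi$, the unique maximizer is $E(p)=\langle\min\{\eta,\theta\}\rangle$.

Each candidate has two halves, and the second is built in reversed time. Set $\phi_1=\pi/2+\gamma$, $\phi_2=\pi/2-\gamma$ and $d^{(i)}=\langle\phi_i\rangle$, with corresponding reflections $R_i$. Define

$$
a_1(t)=\frac{\rho_2}{\max\{m_0-\alpha\rho_2t,\ m_d\}},\qquad a_2(t)=\frac{\rho_2}{\min\{m_d+\alpha\rho_2t,\ m_0\}} .
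$$

For $0\le\psi\le\phi_2$, let $\eta_i(\psi)=\min\{\theta,\phi_i-\psi\}$. This is the mirror law clipped to the cone. Let $P_i(\psi)=\langle\phi_i-\psi\rangle$ if $\phi_i-\psi\le\theta$. Otherwise, let $P_i(\psi)$ be the planar vector with third component $\cos(\phi_i-\psi)$ and $P_i^T\langle\theta\rangle=1$. In both cases, $N(P_i)=1$ and $E(P_i)=\langle\eta_i\rangle$.

Half $i$ starts from rest and consists of three arcs.

**Burn.** For $0\le t\le\tau_i$, set $p=P_i(\psi_i)+(\tau_i-t)d^{(i)}$ and $u=a_i(t)E(p)$. The two numbers $(\psi_i,\tau_i)$ are chosen so that $v(\tau_i)=\langle\psi_i\rangle$.

Such a choice exists. For any trial pair, $\dot v$ has its angle from the vertical in $[0,\psi_a]$, and $\dot v_3\ge a_0\cos\theta-1>0$. Hence the speed increases along the burn. The final speed is below 1 for small $\tau_i$ and above 1 for large $\tau_i$. The angle of $v(\tau_i)$ minus $\psi_i$ is nonnegative at $\psi_i=0$ and nonpositive at $\psi_i=\psi_a$. By the Poincaré–Miranda theorem [17], two continuous functions with these signs on opposite sides of a rectangle have a common zero.

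**Turn.** Follow (10) with $\eta=\eta_i(\psi)$ and $p=P_i(\psi)$ from $\psi_i$ to an angle $\psi_c$ common to both halves, where

$$
\psi_m:=\max\{\psi_1,\psi_2,\phi_1-\theta\}\le\psi_c<\phi_2 .
$$

This interval is nonempty by (16). Both $\sigma$ and $\dot\psi$ are positive. Equation (11) applies with $\phi=\phi_i$, and $\nu>0$ because $\phi_i-\eta=\max\{\psi,\phi_i-\theta\}\in(0,\pi/2)$.

**Coast.** Set $u=0$ and $p=R_iv$ until $v_3=0$. The primer is continuous because $\psi_c\ge\phi_i-\theta$. It satisfies $\dot p=-d^{(i)}$ and $N(p)\le\|v\|$.

Now reverse time in half 2 and change the signs of $v_3$, $u_1$ and $p_1$. This preserves the dynamics and converts (4) for $d^{(2)}$ into (4) for $d$. The two halves meet at $v=\sin\psi_c\,\langle\pi/2\rangle$ and $p=\sin\psi_c\,\langle\gamma\rangle$. They form a rest-to-rest trajectory satisfying (4).

If $\gamma>0$, the duration and cost diverge as $\psi_c\to\phi_2$. If $\gamma=0$, extend the family by allowing $\psi_c=\pi/2$ and inserting level flight with $p=n$. In both cases, duration and cost increase continuously, strictly and without bound along the family. Let $t_0$, $J_0$ and $Z_0$ be the duration, cost and $\int p_3\,dt$ of the first member, $\psi_c=\psi_m$.

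Define

$$
b=b_1+b_2,\qquad b_i=\int_{\text{half }i}\big(\|u\|-u^TR_iv\big)\,dt .
$$

The integrands vanish once $\psi$ reaches $\psi_m$, so $b$ is the same for all members. The terms $\frac12v^TR_iv$ cancel where the halves meet. Hence (1) gives, for every member,

$$
J-d^T\Delta r=b . \tag{17}
$$

Finally, let $J_1=\max\{J_0,\ b,\ b+Z_0\}$. One has $\tau_i\le1/(a_0\cos\theta-1)$ and $\psi_i\le\psi_a$, and each burn costs at most $(1+\tau_i)/\cos\theta$. So $J_1$ is bounded in terms of $\theta$, $\gamma$ and $a_0$ alone, and $J_{\max}>J_1$ holds for every sufficiently large propellant load.

### 5.2 Global Optimality

**Theorem 3.** *Assume (16), $\rho_1=0$ and $J_{\max}>J_1$. Then the member of the family with cost $J_{\max}$ is the unique solution of Problem 3, and*

$$
\max\ d^T\Delta r=J_{\max}-b .
$$

*The same holds for $0<\rho_1\le m_dg/2$, provided that $\gamma=0$ and $J_{\max}$ is also at least the cost of the shortest member with $\psi_c=\pi/2$.*

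*Proof. Feasibility.* For the member with cost $J_{\max}$, the mass falls from $m_0$ to $m_d$, so both burns use exactly the thrust $\rho_2$. On the turns, $\sigma\cos\eta=1+\dot v_3\le1$, so $\sigma\le1/\cos\theta<a_0$. The pointing and speed constraints hold by construction.

In the case $\rho_1>0$, there is no coast. Also $\sin\eta\le\cos\psi$ on the turns, so (10) gives $\sigma\ge\frac12$. The lower thrust bound therefore holds as well.

*Upper bound.* The bound is proved for the larger, convexified control set

$$
\|T\|\le\Gamma\le\rho_2,\qquad n^TT\ge\Gamma\cos\theta,\qquad \dot m=-\alpha\Gamma .
$$

Put $\sigma=\Gamma/m$ and $J=\int\sigma\,dt\le J_{\max}$. Then $p^Tu\le\sigma N(p)$ for all $p$. The mass bounds give

$$
\int_0^t\sigma\le\int_0^ta_1,\qquad \int_{t_f-t}^{t_f}\sigma=\frac1\alpha\ln\frac{m(t_f-t)}{m(t_f)}\le\int_0^ta_2 . \tag{18}
$$

Let $k_i(t)=N\big(P_i(\psi_i)+(\tau_i-t)d^{(i)}\big)-1$ on $[0,\tau_i]$, and let $k_i=0$ afterward. On $[0,\tau_i]$, this function is convex, vanishes at $\tau_i$, and is at least $(\tau_i-t)\cos(\phi_i-\eta_i(\psi_i))$. It is therefore strictly decreasing there.

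Take a member with duration $\bar t$ and primer $p$, and a competitor with $t_f=\lambda\bar t$, where $0<\lambda\le1$. Outside the burns $N(p)\le1$, so

$$
N(p(t/\lambda))\le1+k_1(t)+k_2(t_f-t).
$$

Integrating by parts and using (18) gives

$$
\int_0^{t_f} p(t/\lambda)^Tu\,dt\le J+K,\qquad K=\sum_{i=1}^2\int_0^{\tau_i}k_ia_i\,dt . \tag{19}
$$

The member itself gives equality in (3) and (19) with $\lambda=1$. By (17), $Z-\Lambda-K=b$. For the competitor, (3) and (19) now yield

$$
d^T\Delta r\le\lambda(J-b)+\lambda(1-\lambda)Z . \tag{20}
$$

*Case 1: $t_f<t_0$.* Use the first member. Since $J_{\max}-b>\max\{Z_0,0\}$, inequality (20) gives $d^T\Delta r<J_{\max}-b$.

*Case 2: $t_f\ge t_0$.* Use the member of duration $t_f$. Then $\lambda=1$, and $d^T\Delta r\le J-b\le J_{\max}-b$.

*Uniqueness.* Equality requires Case 2, $J=J_{\max}$, and equality in (3) and (19). Since $k_i$ is strictly decreasing, this forces $u=a_iE(p)$ on the burns. Where $\nu>0$, the competitor's velocity must equal the member's. Inside the coast, $N(p)<1$ forces $\sigma=0$. So the competitor is a member of the family, and its cost identifies which one. ∎

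**Remark 2.** The maximizer also solves the maximum-range problem of [1, Problem 4] for its own altitude drop. Suppose that the hypotheses, with $\rho_1=0$, hold for all $\gamma\in[0,\bar\gamma]$. The convexified dynamics have compact convex velocity sets and closed constraints, and $t_f=\int u_3\,dt\le J_{\max}$. Their set of endpoints is therefore compact by Filippov's theorem [18]. Uniqueness then makes the optimal endpoint continuous in $\gamma$. Hence the construction covers every altitude drop between those obtained at $0$ and at $\bar\gamma$.

**Remark 3.** As $\rho_2\to\infty$, the burns become impulses and $\psi_i\to\min\{\theta,\phi_i/2\}$. Then $b_i\to\frac12$ if $\theta\ge\phi_i/2$. Otherwise,

$$
b_i\to1-\frac{\cos(2\theta-\phi_i)}2+\int_\theta^{\phi_i-\theta}\frac{\big(1-\cos(\psi+\theta-\phi_i)\big)\cos\psi}{\sin\theta}\,d\psi
=\frac{\sin(\phi_i-\theta)-(\phi_i-2\theta)\cos(\phi_i-\theta)}{2\sin\theta}.
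$$

For $\gamma=0$ and $\theta\le\pi/4$, the limiting maximum range in physical units is

$$
\frac Vg\Big[J_{\max}-V\Big(\cot\theta+2\theta-\frac\pi2\Big)\Big].
$$

## 6 Numerical Results

This section evaluates the ideal-engine formulas on data from [1]. All values are rounded evaluations of the formulas above.

### 6.1 A Three-Dimensional Mars Divert

Table 2 of [1] uses $g=3.7114$ m/s², $V=130$ m/s, $r_0=(7000,4000,2000)$ m and $v_0=(120,0,-50)$ m/s, with the target at the origin. In those axes, system (8) has the solution

$$
\ell=(-0.7355,-0.3139,0.6005),\qquad w=(-0.6410,-0.4085,0.6498),\qquad j=1.919 .
$$

This pair is admissible, with $\xi_1=0.210$ and $Q=0.832>Q_0=0.511$. Theorem 1 applies and gives $J^*=488$ m/s. The minimum-time trajectory costs 606 m/s, which is 24% more.

The value 488 m/s is a lower bound for any engine. The masses and specific impulse listed in that table supply only 351 m/s, which suggests a misprint in one of its entries.

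### 6.2 Diverts from Hover

The same Mars displacement has $\gamma=13.9^\circ$ and $D=1.824>D_0(\gamma)=1.335$. Starting from hover, Theorem 2 gives 367 m/s, against 497 m/s for the fastest trajectory.

The test rocket of [1] was limited to 25 m/s. For a level 1 km divert on Earth, the fastest ideal trajectory takes 40 s and costs 442 m/s. The cheapest costs 417 m/s. Integrating (10) shows that it lasts only $(2\sqrt2-1-\pi/2)V/g=0.66$ s longer. Thus the two optimal times can be hard to distinguish even when the costs differ appreciably.

Table 2 shows the dependence on slope.

| $\gamma$ | 0° | 10° | 20° | 30° | 45° | 60° | 75° | 90° |
|---|---|---|---|---|---|---|---|---|
| $D_0(\gamma)$ | 1 | 1.216 | 1.600 | – | – | – | – | – |
| $B(\gamma)$ | 1 | 1 | 1 | 1 | 0.944 | 0.762 | 0.568 | 0.5 |

*Table 2: Threshold distance and long-range constant in Theorem 2.*

## 7 Conclusion

For an ideal engine, long and shallow speed-limited diverts have an exact three-dimensional solution. The thrust mirrors the velocity, the cost is given by (9), and the fastest trajectory is not the cheapest. Between hover points, the cost is $V+gD/V$ precisely when the slope is below $30^\circ$ and the distance is at least $D_0(\gamma)V^2/g$. Under the hypotheses of Theorem 3, the same law, clipped to the pointing cone and joined to two full-thrust burns, gives the maximum divert of a finite-thrust vehicle from hover.

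The exact cost of short or steep diverts is not determined here in general. Neither is the finite-thrust optimum for a moving start, or for a positive minimum throttle when a coast would be needed. In those two cases, the values above remain valid bounds wherever their other hypotheses hold.
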